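# LayerQ: Tight Memory Bounds for One-Pass Construction of High-Dimensional Approximate Nearest Neighbor Indexes

Claude

*Autonomous unpublished manuscript*

## Abstract

Vector search engines save memory by quantizing vectors on arrival and building the index from the codes. We determine, up to constant factors, how much memory this requires in the worst case.

Consider $n$ Euclidean vectors with norms at most $\Delta$ and mutual distances at least $1$. They are split equally among $s$ segments, each built independently in one pass, with free shared randomness. To return a $(1+\varepsilon)$-approximate nearest neighbor of a fixed query with probability $1-\delta$, without consulting raw vectors,
$$\Theta\big(\varepsilon^{-2}(\log n+\log(s/\delta)\log\Delta)\big)$$
bits per vector are necessary and sufficient. The upper bound comes from LayerQ, an append-only residual quantizer.

For a single index built offline, the optimum is $\Theta(\varepsilon^{-2}\log(n/\delta)+\log\log\Delta)$. This removes a factor $\log(1/\varepsilon)$ from the bound of Indyk and Wagner. It also shows that one-pass construction can require $\Theta(\log n)$ times more memory than the best finished index. The results assume that $\varepsilon$ and $\delta$ are below fixed constants, and the lower bounds assume dimension at least $C\varepsilon^{-2}\log(n/\delta)$.

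## 1. Introduction

Under sustained ingestion, the memory used to build a vector index can exceed the memory used to serve it. Tian et al. [1] report this problem in UBASE, a system that holds about a trillion vectors in independently built segments. Their remedy, SymRaBitQ, encodes each vector relative to a centroid and lets the builder compare codes directly. It reduces peak construction memory by 80% in their benchmarks.

This raises a basic question. **If a builder cannot revisit raw vectors, how many bits must it retain to guarantee good answers?**

Existing theory leaves a gap. The errors of RaBitQ [2] and SymRaBitQ scale with the distance to the centroid, which can be far larger than the distance to a nearest neighbor. Sketching every vector at every distance scale avoids this problem, but costs $O(\varepsilon^{-2}\log(n/\delta)\log\Delta)$ bits per vector [5]. Indyk and Wagner [3] obtain a smaller index from a hierarchical clustering of the complete raw dataset, which a one-pass builder does not have.

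We close this gap. Table 1 lists the optimal costs, with $L=\lceil\log_2\Delta\rceil$.

**Table 1. Optimal bits per vector, up to constants, under the assumptions of §2.1.**

| Task | Construction | Bits per vector |
|---|---|---|
| Search | Offline, one index | $\varepsilon^{-2}\log(n/\delta)+\log L$ |
| Search | One pass, one index | $\varepsilon^{-2}(\log n+L\log(1/\delta))$ |
| Search | $s\ge2$ independent segments | $\varepsilon^{-2}(\log n+L\log(s/\delta))$ |
| Neighbor graph, each edge valid with probability $15/16$ | One pass | $\varepsilon^{-2}L\log n$ |

Our contributions are as follows.

- We introduce LayerQ (§4). For one stream and constant $\delta$, it replaces the product $\log n\cdot\log\Delta$ by the sum $\log n+\log\Delta$.
- We give an offline index of optimal size (§5).
- We prove matching lower bounds against all randomized algorithms (§6). They identify the separate costs of streaming, confidence, and segmentation.
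- We show that a per-vertex guarantee for graph construction can cost more than search, and that a guarantee on average recall avoids most of this cost (§4.3).

## 2. Workload & Challenges

### 2.1 Workload Model

**Data and queries.** The data are $n$ vectors in $\mathbb R^D$ with norms at most $\Delta$ and pairwise distances at least $1$. A query is a full-precision vector $q$ with $\|q\|\le\Delta$. A *valid answer* is the identifier of a data vector whose distance from $q$ is at most $1+\varepsilon$ times the minimum. For every fixed dataset, arrival order, and query, the answer must be valid with probability at least $1-\delta$.

**Construction.** The data are divided arbitrarily into $s$ segments of size $n/s$. Each segment has a builder that sees only that segment. A scheme uses $b$ *bits per vector* if every builder retains at most $bn/s$ bits. For a *one-pass* builder, this limit applies after every arrival. For an *offline* builder, it applies only to the output. The query algorithm sees the retained bits of all segments.

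**Assumptions.** All parties share a random string $\omega$ that is independent of the input and is not charged to memory. We assume $n\ge4$, $\Delta\ge16$, $0<\varepsilon\le1/30$, and $0<\delta\le1/16$. Upper bounds hold for every $D$. Lower bounds require $D\ge C\varepsilon^{-2}\log(n/\delta)$ for an absolute constant $C$.

### 2.2 Challenges

- **The relevant scale is unknown.** A vector that is isolated on arrival may later acquire a neighbor at any of $L$ scales.
- **The number of competitors is unknown.** Distinguishing a vector from $m$ others takes about $\varepsilon^{-2}\log(m/\delta)$ bits at the relevant scale.

**Limitations of independent codes.** A vector encoded in isolation must prepare for $n$ competitors at all $L$ scales. A stream allows more economy. If a region contains many vectors, most of them arrive after a randomly sampled vector of that region, and that sample can serve as their centroid.

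## 3. Overview of Results

All three theorems use the assumptions of §2.1.

**Theorem 1 (One-pass and segmented indexes).** *For every $s$ dividing $n$, the optimal number of bits per vector with one-pass builders is*
$$\Theta\big(\varepsilon^{-2}(\log n+L\log(s/\delta))\big).$$
*For $s\ge2$, the lower bound also holds for offline builders.*

**Theorem 2 (Offline index).** *For $s=1$ and an offline builder, the optimal number of bits per vector is*
$$\Theta\big(\varepsilon^{-2}\log(n/\delta)+\log L\big).$$

For graph construction, a single one-pass builder must finally output one out-edge per vector. The edge leaving $x$ is *valid* if it leads to a $(1+\varepsilon)$-approximate nearest neighbor of $x$ among the other vectors.

**Theorem 3 (Neighbor graph).**

*(a) Making each vertex's edge valid with probability at least $15/16$ takes $\Theta(\varepsilon^{-2}L\log n)$ bits per vector.*

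*(b) Making the expected fraction of invalid edges at most $\delta$ takes $O(\varepsilon^{-2}(\log n+L\log(L/\delta)))$ bits per vector.*

## 4. Layered Quantization Kernel

### 4.1 LayerQ Quantization

LayerQ encodes each vector in several layers. Higher layers have longer codes and fewer centroids. For sufficiently large constants $C_1,C_2$, put
$$a_0=C_1+\ln(1/\delta),\qquad a_j=2^ja_0,\qquad k_j=\lceil C_2\varepsilon^{-2}a_j\rceil .$$
The top layer $J$ is the least $j\ge1$ with $a_j\ge a_0+3\ln n$. Each layer $j\in\{0,\dots,J\}$ independently draws three objects:

- a $k_j\times D$ matrix $\Pi_j$ with independent $N(0,1/k_j)$ entries;
- a dither $u_j$, uniform in $[0,1)^{k_j}$;
- one uniform position in each consecutive window of $3^j$ arrival positions.

A vector arriving at a chosen position is a *$j$-anchor*. In particular, every vector is a $0$-anchor.

**Algorithm 1: LayerQ insertion of $x$.** For $j=J,J-1,\dots,0$:

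1. If $x$ is a $j$-anchor, store its *centroid*, the point of $\mathbb Z^{k_j}/\sqrt{k_j}$ nearest to $\Pi_jx$.
2. Call a centroid *admissible* if it is the origin, the centroid of $x$, or the centroid of an earlier $j$-anchor. When $j<J$, the earlier anchor must belong to the list $\mathcal N(x)$ defined below.
3. Let $c$ be the admissible centroid nearest to $\Pi_jx$, and let $t=\|\Pi_jx-c\|$.
4. Let $\rho_j(x)$ be the least power of two that is at least $\max(1/2,\ t/1024)$.
5. Store a pointer to $c$, the exponent of $\rho_j(x)$, and the integer vector
$$z=\operatorname{round}\big(\sqrt{k_j}\,(\Pi_jx-c)/\rho_j(x)+u_j\big).$$

The record determines the reconstruction $\hat x_j=c+\rho_j(x)(z-u_j)/\sqrt{k_j}$.

**Short pointers.** A full identifier in every layer would exceed the memory budget. Lower layers therefore point into the list
$$\mathcal N(x)=\{y\text{ earlier than }x:\ \rho_J(y)\ge1,\ \ \|\hat x_J-\hat y_J\|\le40\rho_J(y)\},$$
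ordered by arrival. The list is defined by code-to-code comparisons, so it can be recomputed and is never stored.

**Estimator.** Given $q$, layer $j$ *resolves* $x$ if
$$\rho_j(x)\le\max(1,\|\Pi_jq-\hat x_j\|).$$
Layer $0$ always resolves $x$, since $\rho_0(x)=1/2$. Define
$$\sigma_j(x)=\sqrt{\max\big(0,\ \|\Pi_jq-\hat x_j\|^2-\rho_j(x)^2/12\big)} .$$
The *score* $\sigma(x)$ is $\sigma_j(x)$ for the highest layer that resolves $x$.

**Remark (Relation to residual quantization).** One layer is an inverted-file residual quantizer [2, 12] applied after a random projection. The saving comes from combining layers. Centroid length grows as $2^j$ while centroid frequency falls as $3^{-j}$, so all centroids together cost about as much as those of layer $0$.

**Accuracy guarantee.** Write $d(x)=\|q-x\|$ and $w(x)=\max(1,d(x))$. A score is *inaccurate* if $|\sigma(x)^2-d(x)^2|>\varepsilon w(x)^2$.

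**Theorem 4 (LayerQ estimator).** *For any stream of $n\ge1$ vectors with norms at most $\Delta$, LayerQ can be run within $O(n\varepsilon^{-2}(\log n+L\log(1/\delta)))$ bits with these guarantees.*

*(i) For each fixed $q$ and $r\ge1$, with probability at least $1-\delta$, all vectors $x$ simultaneously satisfy*
$$d(x)\le r\Rightarrow\sigma(x)\le(1+\varepsilon)r,\qquad d(x)\ge r\Rightarrow\sigma(x)\ge(1-\varepsilon)r.$$

*(ii) Use each arriving vector as a query against its predecessors, and let $W$ count the inaccurate scores. There is an event $\mathcal G$ with $\Pr[\mathcal G]\ge1-\delta$ and $\mathbb E[W\mathbf 1_{\mathcal G}]\le\delta n\min(n,L+2)$.*

*Proof.* See Appendix A. ∎

### 4.2 Search Across Segments

We now derive the upper bound of Theorem 1. Scale the data and query by $4$. Run LayerQ in each segment with accuracy $\varepsilon/3$ and failure probability $\delta/(2s)$, and return the vector with the smallest score overall.

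Let $r^*$ be the nearest distance after scaling, and put $r_1=\max(1,r^*)$ and $r_2=(1+\varepsilon)r_1$. With probability at least $1-\delta$, Theorem 4(i) holds at both radii in every segment. Since $(1+\varepsilon/3)r_1<(1-\varepsilon/3)r_2$, the returned vector has distance less than $r_2$. If $r^*\ge1$, it is a valid answer. If $r^*<1$, all other vectors have distance greater than $3>r_2$, so the answer is exact. ∎

Segments are thus merged by concatenating their records. The same argument applies to a query restricted by any filter chosen independently of $\omega$.

### 4.3 Graph Construction

Run LayerQ with accuracy $\varepsilon/3$ and failure parameter $\delta'$. Score each arriving vector against all its predecessors, and offer each score to both endpoints. Every vertex keeps the identifier and score of its best offer. Scores are clipped to $[1/2,4\Delta]$ and rounded to powers of $1+\varepsilon/3$, which adds $O(\log n+\log(L/\varepsilon))$ bits per vertex.

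If all scores offered to a vertex are accurate, its edge has approximation ratio at most
$$(1+\varepsilon/3)\sqrt{\frac{1+\varepsilon/3}{1-\varepsilon/3}}\le1+\varepsilon .$$
With $\delta'=1/(32n^2)$, Theorem 4(ii) shows that all edges are valid with probability at least $15/16$. Each inaccurate score affects only two vertices. Hence, with $\delta'=\delta/(2L+5)$, the expected invalid fraction is at most $\delta'+2\delta'(L+2)=\delta$. This proves both upper bounds of Theorem 3. ∎

## 5. Offline Index Storage

An offline builder knows the relevant scales, and it can store differences between the codes of nearby vectors.

**Codes.** Let $k=\lceil C_3\varepsilon^{-2}\ln(n/\delta)\rceil$ for a large constant $C_3$, and let $k'=\lceil\varepsilon k\rceil$. The scales are $r=1,2,4,\dots,R$, where $R$ is the least power of two that is at least $16\Delta$. Draw independent $g_m\sim N(0,I_D)$ and $v_m\sim U[0,1)$. Define $B_r(x)\in\{0,1\}^k$ by
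$$B_r(x)_m=\lfloor\langle g_m,x\rangle/r+v_m\rfloor\bmod2 .$$

**Layout.** Take a minimum spanning tree of the data. An *$r$-component* is a connected component of its edges of length at most $r$. Any two vectors within distance $r$ lie in the same $r$-component. An $r$-component is *active* if $r=R$ or its total edge length is at least $\varepsilon r/16$. The index stores:

1. the tree and, for each edge $e$, the least scale $r_e$ that is at least its length $|e|$;
2. for each edge $e=xy$ and every scale $r\ge r_e$, the signed difference $B_r(x)-B_r(y)$;
3. for each active $r$-component, the first $k'$ bits of $B_r$ at its lowest-numbered vertex.

**Search.** Summing differences along tree paths recovers the first $k'$ bits for every vertex of an active component. A vertex *passes* if the fraction of these bits that disagree with $B_r(q)$ is at most a constant threshold, fixed in Appendix B.

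Choose an active component of the smallest scale $\hat r$ that has a passing vertex. Return its vertex with the smallest Hamming distance to $B_{\hat r}(q)$ over all $k$ bits. The stored differences suffice to find this vertex, because for bit strings $b,b',b''$,
$$\operatorname{Ham}(b,b')-\operatorname{Ham}(b,b'')=\sum_m(1-2b_m)(b'_m-b''_m).$$
Appendix B proves that this index attains the upper bound of Theorem 2.

## 6. Memory Lower Bounds

The hard vectors are sums of independent random digits at geometrically increasing scales. A later insertion can make any one digit decisive. The query algorithm must then detect a correlation of order $\varepsilon$ between that digit and the query.

Detection with false-alarm probability $\beta$ requires $\Omega(\varepsilon^{-2}\log(1/\beta))$ bits about the digit. The builder does not know which digit will matter, so it must pay for all of them. We obtain $\beta\approx\delta$ from one decoy, $\beta\approx1/s$ from competing segments, and $\beta\approx1/n$ from the later neighbors of a graph vertex. Appendix C gives the proofs.

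## 7. Lessons

Take $\Delta=n^{\Theta(1)}$ and dimension as in §2.1.

**Lesson 1: At constant confidence, streaming costs only a constant factor.** A single stream needs $\Theta(\varepsilon^{-2}\log n)$ bits per vector, as does an offline index.

**Lesson 2: At high confidence, a construction peak is unavoidable.** For $\delta=1/n$, the offline cost is unchanged, but a one-pass builder needs $\Theta(\varepsilon^{-2}\log^2n)$.

**Lesson 3: Independent segments have a memory cost.** At constant $\delta$, using $s\ge2$ segments multiplies the optimum by $\Theta(\log s)$, however much work each builder does.

## 8. Related Work

**Compressed distance structures.** The closest work is that of Indyk and Wagner [3]. For polynomially small failure probability, their nearest neighbor sketch has leading cost $O(\varepsilon^{-2}\log n\log(1/\varepsilon))$ per vector and a doubly logarithmic dependence on the coordinate range. Their lower bound is $\Omega(\varepsilon^{-2}\log n)$. They later removed the factor $\log(1/\varepsilon)$ for distances within the dataset [4]. Theorem 2 does so for nearest neighbors of external queries. To our knowledge, the best earlier one-pass guarantee came from independent multiscale sketches [5]. Alon and Klartag [6] determine the optimal cost for additive error.

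**Lower bounds.** Jayram and Woodruff [7] and Molinaro, Woodruff and Yaroslavtsev [8] prove bounds for norm and distance estimation in which accuracy, confidence, and range multiply. Our digit construction follows their augmented-indexing idea. The use of strong data processing for correlation problems follows [9, 10], and our identification argument is related to [11].

**Algorithmic ingredients.** LayerQ combines residual quantization [12], subtractive dithering, and sampled landmarks in the spirit of Thorup and Zwick [13]. The offline index combines the single-linkage hierarchy used in [3, 4], Boufounos's periodic one-bit quantizer [14], and difference coding along a spanning tree [15].

**Quantized construction.** UBASE [1] and QuIVer [16] build graphs from codes, and IVF-TQ [17] studies residual codes under streaming ingestion. Xiao and Cao [18] analyze when quantization changes individual search decisions. Our question is the minimum memory over all schemes.

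## 9. Conclusion

We determined the worst-case memory of high-dimensional approximate nearest neighbor search under offline, one-pass, and segmented construction. The bounds concern memory and are tight up to constants, which we have not optimized. Our algorithms run in polynomial time in real arithmetic, but their queries scan the index.

Several questions remain open: sublinear query time at the same size, the benefit of additional passes, and whether the factor $\log L$ in Theorem 3(b) is necessary. Theorem 3 concerns neighbor edges and does not establish navigability.

# Appendix

## A. Proof of Theorem 4

We first analyze LayerQ without a memory cap, and impose the cap at the end.

For a fixed $y\ne0$, the ratio $Z=\|\Pi_jy\|/\|y\|$ satisfies the standard Gaussian bounds
$$\Pr[|Z^2-1|>\theta]\le2e^{-k_j\theta^2/8}\quad(0<\theta<1),$$
$$\Pr[Z\le\theta]\le(\theta\sqrt e)^{k_j},\qquad\Pr[Z\ge1+\theta]\le e^{-k_j\theta^2/2}\quad(\theta>0).\tag{1}$$
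In particular, $\Pr[Z\notin[1/2,2]]\le e^{-a_j}/2$. Step 4 of Algorithm 1 ensures
$$t\le1024\rho_j(x),\qquad\text{and}\qquad t>512\rho_j(x)\ \text{ whenever }\rho_j(x)\ge1.\tag{2}$$
By independence of the windows, any fixed set of $\tau$ vectors contains no $j$-anchor with probability at most $e^{-\tau/3^j}$.

Fix $q$ and $r\ge1$. The *class* of $x$ is the integer $i$ with $2^{i-1}r<w(x)\le2^ir$. Its *rank* $\tau$ is its position in arrival order within that class. Call a score *wrong* if it violates an implication in Theorem 4(i). Since $r\ge1$, every wrong score is inaccurate.

### A.1 Accuracy of One Layer

**Lemma 5.** *Let $x$ have class $i$. Then*
$$\Pr[\text{layer }j\text{ resolves }x\text{ and }\sigma_j(x)\text{ is inaccurate}]\le e^{-a_j},$$
$$\Pr[\text{layer }j\text{ resolves }x\text{ and }\sigma_j(x)\text{ is wrong}]\le32\cdot2^{-|i|}e^{-a_j}.$$
*For $j<J$, both bounds hold conditionally on the top layer.*

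*Proof.* Drop the index $j$, and put $v=\Pi(q-x)$ and $\zeta=\hat x-\Pi x$. Neither the centroid nor $\rho$ depends on this layer's dither. Given all other randomness, the coordinates of $\zeta$ are therefore independent and uniform on $[-\rho/(2\sqrt k),\rho/(2\sqrt k)]$. Thus $\|\zeta\|\le\rho/2$ and $\mathbb E\|\zeta\|^2=\rho^2/12$.

If the layer resolves $x$, then
$$\rho\le\max(1,2\|v\|),\qquad\sigma\le2\max(1,\|v\|),\qquad\|v\|\le2\max(1,\sigma).\tag{3}$$
The first two follow from $\|v-\zeta\|\le\|v\|+\rho/2$. For the third, let $Y=\|v-\zeta\|$. If $Y<1$, then $\|v\|\le3/2$. Otherwise $\rho\le Y$, so $\sigma^2\ge11Y^2/12$ and $\|v\|\le3Y/2$.

By (1) and Hoeffding's inequality, the following hold except with probability $6e^{-\Omega(\varepsilon^2k)}\le e^{-a_j}$:
$$\big|\|v\|^2-d^2\big|\le\frac{\varepsilon d^2}2,\qquad2|\langle v,\zeta\rangle|\le\frac{\varepsilon\rho\|v\|}{24},\qquad\Big|\|\zeta\|^2-\frac{\rho^2}{12}\Big|\le\frac{\varepsilon\rho^2}{24}.$$
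If the layer also resolves $x$, then (3) gives $\rho\|v\|+\rho^2\le6\max(1,\|v\|^2)\le12w^2$. Hence $|\sigma^2-d^2|\le\varepsilon w^2$. This proves the first bound, and the second for $|i|\le5$.

If $i\ge6$, a wrong score is less than $r$, and (3) gives $\|v\|\le2r<2^{2-i}d$. If $i\le-6$, a wrong score exceeds $r\ge64$, and (3) gives $\|v\|>r/2\ge2^{|i|-1}d$. By (1), either event has probability at most $2^{-|i|k/2}\le2^{-|i|}e^{-a_j}$. ∎

### A.2 The Pointer Lists

Put $T=\lceil3^J(a_0+\ln(n(L+1)))\rceil$. Let $\mathcal E$ be the following event, which depends only on the top layer:

- $\Pi_J$ changes every distance among the data, the origin, and $q$ by a factor in $[1/2,2]$.
- For each data vector $x$ and each $\rho\in\{1,2,4,\dots,2^L\}$, the first $T$ arrivals within distance $84\rho$ of $x$ include a $J$-anchor, if there are that many.

A union bound gives $\Pr[\mathcal E^c]\le5n^2e^{-a_J}+e^{-a_0}\le6e^{-a_0}$.

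**Lemma 6.** *On $\mathcal E$, every $x$ satisfies:*

*(a) $|\mathcal N(x)|\le(L+1)T$.*

*(b) If the top layer does not resolve $x$, then $\mathcal N(x)$ contains every earlier $y$ with $\|x-y\|\le3w(x)$.*

*Proof.* Drop the index $J$. Let $y$ precede $x$, and put $A=\|\Pi(x-y)\|$. The centroid used by $y$ is admissible for $x$, so (2) gives
$$\rho(x)\le2\rho(y)+A/512.\tag{4}$$
This also holds when $\rho(x)=1/2$.

(a) Let $y\in\mathcal N(x)$ and $\rho=\rho(y)$. The origin is admissible, so (2) gives $1\le\rho\le2^L$. By (4),
$$A\le40\rho+\rho/2+\rho(x)/2\le41.5\rho+A/1024.$$
Hence $A\le42\rho$ and $\|x-y\|\le84\rho$.

Suppose a $J$-anchor within distance $84\rho$ of $x$ arrived no later than $y$. Its centroid would lie within $336\rho+1/2<512\rho$ of $\Pi y$, contradicting (2). So $y$ is among the first $T$ arrivals in that ball. There are $L+1$ possible values of $\rho$.

(b) As $x$ is unresolved, $\rho(x)\ge2$ and $\|\Pi(q-x)\|<3\rho(x)/2$. Thus $w(x)\le3\rho(x)$ and $A\le18\rho(x)$. Inequality (4) gives $\rho(y)>\rho(x)/4$. Both are powers of two, so $\rho(y)\ge\rho(x)/2\ge1$. Finally,
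$$\|\hat x-\hat y\|\le18.5\rho(x)+\rho(y)/2\le40\rho(y).\qquad∎$$

### A.3 Later Vectors Are Resolved in Higher Layers

Let $U_j$ be the event that layer $j$ does not resolve $x$.

**Lemma 7.** *If $x$ has rank $\tau$, then $\Pr[U_J]\le e^{-\tau/3^J}+e^{-a_J}$. For $j<J$, given any top-layer outcome in $\mathcal E\cap U_J$, the probability of $U_j$ is at most $e^{-\tau/3^j}+e^{-a_j}$.*

*Proof.* Except with probability $e^{-\tau/3^j}$, the first $\tau$ vectors of the class include a $j$-anchor. Let $y$ be the first one, possibly $x$ itself. Then $\|x-y\|\le w(x)+w(y)\le3w(x)$. The centroid of $y$ is admissible for $x$, by Lemma 6(b) when $j<J$ and $y\ne x$.

The choice of $y$ is independent of $\Pi_j$. Except with probability $e^{-a_j}$, this matrix changes the lengths of $x-y$ and $q-x$ by factors in $[1/2,2]$. In that case $t\le6w(x)+1/2\le7w(x)$.

If $\rho_j(x)\le1$, the layer resolves $x$. Otherwise (2) gives $1<\rho_j(x)<7w(x)/512$. Then $w(x)=d(x)$, and
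$$\|\Pi_jq-\hat x_j\|\ge d(x)/2-\rho_j(x)/2\ge\rho_j(x).\qquad∎$$

### A.4 Combining the Layers

Let $x$ have class $i$ and rank $\tau$, and put $j^*=\min(J,\lfloor\log_9\tau\rfloor)$. Then $\tau/3^{j^*}\ge\sqrt\tau$.

If the score of $x$ comes from a layer below $j^*$, both $U_{j^*}$ and $U_J$ occur. The lower layers are independent given the top layer. Lemmas 5 and 7 therefore give
$$\Pr[\mathcal E,\ \sigma(x)\text{ wrong}]\le32\cdot2^{-|i|}\Big(\sum_{j\ge j^*}e^{-a_j}+\big(e^{-\sqrt\tau}+e^{-a_{j^*}}\big)\sum_{j<j^*}e^{-a_j}\Big)=O\big(2^{-|i|}e^{-a_0}\beta_\tau\big),$$
where $\beta_\tau=e^{-\sqrt\tau}+e^{a_0-a_{j^*}}$. These weights have a bounded sum:
$$\sum_{\tau\le n}\beta_\tau\le\sum_{\tau\ge1}e^{-\sqrt\tau}+\sum_{j\ge0}9^{j+1}e^{-(2^j-1)}+n\cdot n^{-3}=O(1).$$
Each pair $(i,\tau)$ describes at most one vector. Summing over all pairs shows that the probability of $\mathcal E$ together with some wrong score is $O(e^{-a_0})$.

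For inaccurate scores, take $r=1$ and use the first bound of Lemma 5. The same calculation bounds their expected number on $\mathcal E$ by $O(e^{-a_0})$ per class. If $q$ is a data vector, there are at most $\min(n,L+2)$ nonempty classes, and $\mathcal E$ is the same event for every such $q$. Hence
$$\mathbb E[W\mathbf 1_{\mathcal E}]=O\big(e^{-a_0}n\min(n,L+2)\big).$$

### A.5 Memory

Put $\Lambda=\ln(n/\delta)$. Then $a_J=O(\Lambda)$ and $2^J=O(\log2n)$. By (1), except with probability $e^{-a_0}$, all $x$ and $j$ satisfy
$$\|\Pi_jx\|\le\Delta\big(1+O(\sqrt{\Lambda/k_j})\big).$$
Let $\mathcal G$ be the intersection of this event with $\mathcal E$.

Using self-delimiting integers and concavity of the logarithm, a vector $z\in\mathbb Z^k$ takes $O(k\log(2+\|z\|/\sqrt k))$ bits. On $\mathcal G$, the costs are as follows.

- **Centroids.** A centroid of layer $j$ takes $O(k_jL+\Lambda)$ bits, and there are at most $\lceil n/3^j\rceil$ of them. Since $k_j=O(2^jk_0)$ and $2^J=O(n)$, the total is $O(n(k_0L+\Lambda))$.
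- **Residuals.** By (2), $\|z\|=O(\sqrt{k_j})$. All layers together take $O(k_J)=O(\varepsilon^{-2}\Lambda)$ bits per vector.
- **Pointers and exponents.** The top pointer takes $O(\log2n)$ bits. By Lemma 6(a) and the norm bound above, each other pointer and each exponent takes $O(J+\log(L+\Lambda))$ bits. Their total per vector is $O(J^2+\log^2(L+\Lambda))=O(L+\Lambda)$.

The sum is $O(n\varepsilon^{-2}(\log n+L\log(1/\delta)))$. Set the memory cap to this value, and abort if it would be exceeded. No abort occurs on $\mathcal G$. Since $e^{-a_0}=e^{-C_1}\delta$, a sufficiently large $C_1$ gives both parts of Theorem 4. ∎

## B. Proof of the Upper Bound in Theorem 2

**Disagreement probability.** Each bit of $B_r(x)$ differs from the corresponding bit of $B_r(y)$ with probability $\psi(\|x-y\|/r)$, independently across coordinates. Here, for a standard Gaussian $G$,
$$\psi(a)=\mathbb E\operatorname{dist}(aG,2\mathbb Z)=\frac12-\frac4{\pi^2}\sum_{m\ge1\text{ odd}}\frac{e^{-\pi^2m^2a^2/2}}{m^2}.$$
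The first expression gives $\psi(a)\le a$. The second, from the Fourier series of the triangle wave, shows that $\psi$ is strictly increasing and that $\psi'\ge c_0>0$ on $[1/16,1/2]$. We set the passing threshold to $(\psi(1/8)+\psi(1/4))/2$.

**Size.** Item 1 of the layout takes $O(n(\log n+\log L))$ bits.

For item 2, fix an edge $e$ and a coordinate $m$. Let $N_m$ be one plus the largest $i\ge0$ at which the endpoint bits differ at scale $2^ir_e$, or zero if they never differ. All differences in this coordinate can be written in $O(1+N_m)$ bits. For $j\ge1$,
$$\Pr[N_m\ge j]\le\sum_{i\ge j-1}2^{-i}=2^{2-j}.$$
Consequently $\mathbb E\,2^{N_m/2}\le16$. Independence across coordinates gives $\Pr[\sum_mN_m\ge10k]\le2^{-k}$. Item 2 therefore takes $O(nk)$ bits except with probability $n2^{-k}\le\delta/2$. We abort in the exceptional case.

For item 3, the indicator that an $r$-component with $r<R$ is active is at most the sum of $\min(1,16|e|/(\varepsilon r))$ over its edges. Over all scales, the number of active components is thus at most
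$$1+\sum_e\sum_{r\ge r_e}\min\Big(1,\frac{16|e|}{\varepsilon r}\Big)=O(n\log(1/\varepsilon)).$$
If $r<R$, the longest edge $e$ of an active component satisfies $r_e\le r\le16nr_e/\varepsilon$. The component and its scale can be named by $e$ and $\log_2(r/r_e)$, using $O(k')$ bits. Item 3 takes $O(nk'\log(1/\varepsilon))=O(nk)$ bits. The total size is $O(n(k+\log L))$.

**Concentration.** Let $x^*$ be a nearest vector, at distance $r^*$, and put $\eta=(\psi(1/4)-\psi(1/8))/3$. By Hoeffding's inequality, the following hold for all $x$ with probability at least $1-\delta/2$:

1. At every scale having an active component, the disagreement fractions between $B_r(q)$ and $B_r(x)$, on $k'$ bits and on $k$ bits, are within $\eta$ of $\psi(d(x)/r)$.
2. At the at most two scales in $(4r^*,16r^*]$, the fraction on $k$ bits is within $c_0\varepsilon/40$ of $\psi(d(x)/r)$.

The first statement involves $O(n^2\log(1/\varepsilon))$ events, each failing with probability $2e^{-\Omega(k')}$. The second involves $O(n)$ events, each failing with probability $2e^{-\Omega(\varepsilon^2k)}$.

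**Correctness.** A vertex of an active component now passes if $d(x)\le r/8$ and fails if $d(x)\ge r/4$. Since $x^*$ passes at scale $R$, the scale $\hat r$ exists. A passing vertex at that scale has distance less than $\hat r/4$ from $q$. Hence $r^*<\hat r/4$, and the chosen component contains $x^*$. Let $x'$ be the returned vertex.

Suppose first that $r^*\ge\hat r/16$. Statement 2 applies, and
$$\psi((1+\varepsilon)r^*/\hat r)-\psi(r^*/\hat r)\ge c_0\varepsilon/16>2c_0\varepsilon/40.$$
So $d(x')\le(1+\varepsilon)r^*$.

Suppose instead that $r^*<\hat r/16$. Statement 1 gives $d(x')<\hat r/4$, so $\|x'-x^*\|<\hat r/2$. If $\hat r=1$, then $x'=x^*$.

Otherwise let $r_1\le\hat r/2$ be the least scale that is at least $8r^*$. At every scale from $r_1$ to $\hat r/2$, the component of $x^*$ is inactive, since $x^*$ would otherwise pass there. An inactive $r$-component has no edge longer than $r/2$, so the component of $x^*$ is the same at all these scales. It contains $x'$, and its total length is less than $\varepsilon r_1/16$.

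If $r_1=1$, this forces $x'=x^*$. If $r_1>1$, then $r_1<16r^*$ and $\|x'-x^*\|<\varepsilon r^*$. The answer is valid in every case. ∎

## C. Proofs of the Lower Bounds

Information is measured in nats, and all of the algorithm's randomness is included in $\omega$. We extend the algorithm arbitrarily, within its memory limit, to inputs that violate the separation assumption.

### C.1 A Testing Lemma

Put $\gamma=9\varepsilon\le0.3$ and $k=D-1$. A *digit* is a uniform element of $\{\pm1/\sqrt k\}^k$. A *correlated copy* of a digit flips each coordinate independently with probability $(1-\gamma)/2$.

We use the strong data processing inequality for this channel [9, 10]: if $g$ is a digit, $h$ is a correlated copy, and $M\to g\to h$ is a Markov chain, then $I(h;M)\le\gamma^2I(g;M)$.

We also use the following fact. If an event has probability at least $3/4$ under $P$ and at most $\beta\le1/2$ under $Q$, then
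$$\mathrm{KL}(P\|Q)\ge\tfrac1{10}\ln(1/\beta).\tag{5}$$
Indeed, by data processing, the divergence is at least both $0.13$ and $\frac34\ln(1/\beta)-0.57$.

**Lemma 8.** *Let $g$ be a digit independent of $Y$, and let $M$ be any random variable. Suppose a randomized test sees $(M,Y,h)$. Suppose it accepts with probability at least $3/4$ when $h$ is a fresh correlated copy of $g$, and with probability at most $\beta\le1/2$ when $h$ is an independent digit. Then*
$$I(g;M\mid Y)\ge\frac{\ln(1/\beta)}{10\gamma^2}.$$

*Proof.* The divergence between the two laws of $(M,Y,h)$ equals $I(h;M\mid Y)$, which is at most $\gamma^2I(g;M\mid Y)$. Apply (5). ∎

### C.2 The Hard Vectors

Let $H=\lfloor\log_4\Delta\rfloor-2$, so $H+1=\Theta(L)$. Choose $n$ unit vectors in $\mathbb R^k$ with mutual distances at least $1$. Random digits have this property with positive probability. Multiply these vectors by $14\cdot4^H$ to obtain *sites* $o_1,\dots,o_n$. A *random vector at site $i$* is
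$$x_i=o_i+\sum_{\ell=0}^H4^\ell g_{i,\ell},$$
with independent digits.

Every data vector and query below lies within $2\cdot4^H$ of a site. All norms are therefore at most $\Delta$, and a vector from another site is never a valid answer.

Suppose $M$ has at most $S$ bits and is computed from $\omega$ and independent random vectors at distinct sites. Independence and the chain rule give
$$\sum_{i,\ell}I(g_{i,\ell};M\mid g_{i,>\ell},\omega)\le S\ln2.\tag{6}$$

For a pair $(i,\ell)$, define
$$y=o_i+\sum_{\ell'>\ell}4^{\ell'}g_{i,\ell'},\qquad q(h)=y+4^\ell h,\qquad\mu=2+\sum_{\ell'<\ell}16^{\ell'-\ell}\in[2,2.07].$$
The mean of $16^{-\ell}\|q(h)-x_i\|^2$ is $\mu$ when $h$ is independent. It is $\mu-2\gamma$ when $h$ is a correlated copy of $g_{i,\ell}$.

More generally, consider two such digit expansions at one site, and let $\ell$ be the highest level whose digit they do not share by construction. Their squared distance divided by $16^\ell$ is an average of $k$ independent terms in $[0,8]$, with mean at least $2-2\gamma$.

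By Hoeffding's inequality and the dimension assumption, in each instance below all these averages are within $\gamma/4$ of their means with probability at least $1-\delta$. Call such an instance *typical*. Its digit expansions are separated by at least $1$. We will use
$$\min\Big(\frac{\mu-\gamma/4}{\mu-\gamma},\ \frac{\mu-\gamma}{\mu-7\gamma/4}\Big)\ge1+\frac\gamma3>(1+\varepsilon)^2.\tag{7}$$

### C.3 Lower Bound in Theorem 1

**The term $\varepsilon^{-2}\log n$.** Let the data be $o_1+g_1,\dots,o_1+g_n$ for independent digits. Let $M$ consist of all retained bits. Choose $p$ uniformly in $\{1,\dots,n\}$, query $o_1+h$, and accept if the answer is $p$.

For independent $h$, the acceptance probability is at most $1/n$. If $h$ is a correlated copy of $g_p$, typicality and (7) make it at least $1-2\delta$. Apply Lemma 8 with $g=g_p$ and $Y=(p,\omega)$:
$$b\ln2\ge\frac1n\sum_pI(g_p;M\mid\omega)\ge\frac{\ln n}{10\gamma^2}.\tag{8}$$
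This bound also holds for offline builders.

**The term $\varepsilon^{-2}L\log(1/\delta)$.** If $s=1$, let $M$ be the state after inserting random vectors at $n-1$ distinct sites. If $s\ge2$, let $M$ be the output of the first builder on random vectors at $n/s$ distinct sites.

Fix $(i,\ell)$. A test that knows $M$ and $Y=(g_{i,>\ell},\omega)$ can form the decoy
$$y+4^\ell\sqrt{\mu-\gamma-1}\ e_D,$$
where $e_D$ is the unused coordinate direction. Its squared distance from every $q(h)$ is exactly $16^\ell(\mu-\gamma)$. Its distance from $x_i$ is at least $\|x_i-y\|\ge1$.

If $s=1$, the test inserts the decoy as the last arrival. If $s\ge2$, it builds the other segments itself, filling them with the decoy and unused sites. It then queries $q(h)$ and accepts if the answer is $x_i$.

By (7), the test accepts a correlated copy with probability at least $1-2\delta$, and an independent digit with probability at most $2\delta$. Lemma 8 bounds every summand of (6) below by $\ln(1/(2\delta))/(10\gamma^2)$. Hence $b=\Omega(\varepsilon^{-2}L\log(1/\delta))$.

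**The term $\varepsilon^{-2}L\log s$.** Let $s\ge2$. Give each segment $p$ one random vector $x_i^p$ at each of the first $n/s$ sites, and let $M_p$ be its output. Define
$$I_{p,i,\ell}=I(g^p_{i,\ell};M_p\mid g^p_{i,>\ell},\omega).$$
This quantity depends only on the input distribution of segment $p$.

Fix $(i,\ell)$. Couple the segments so that they share the digits above level $\ell$ at site $i$, with all other digits independent. Each segment's input distribution is unchanged. Choose $p$ uniformly, query $q(h)$, and accept if the answer is $x_i^p$.

The test accepts a correlated copy of $g^p_{i,\ell}$ with probability at least $1-2\delta$, and an independent digit with probability at most $1/s$. Apply Lemma 8 with $M=(M_1,\dots,M_s)$ and with $Y$ consisting of $p$, $\omega$, and the shared digits. Given $Y$, the segments are independent, so
$$\frac1s\sum_pI_{p,i,\ell}\ge\frac{\ln s}{10\gamma^2}.$$
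Sum over $(i,\ell)$ and apply (6) to each segment. This gives $b=\Omega(\varepsilon^{-2}L\log s)$.

The three bounds together prove the lower bound. For $s\ge2$, none of them used the one-pass restriction. ∎

### C.4 Lower Bound in Theorem 2

Inequality (8) supplies the term $\varepsilon^{-2}\log n$. For the other two terms, we place a pair of vectors at each of $\lfloor n/2\rfloor$ sites. If $n$ is odd, we add an unused site as the last vector. Let $M$ be the index.

**The term $\varepsilon^{-2}\log(1/\delta)$.** At site $i$, place $o_i+g_i$ and the fixed decoy $o_i+\sqrt{1-\gamma}\,e_D$. The decoy test of §C.3, with query $o_i+h$, gives
$$I(g_i;M\mid\omega)\ge\frac{\ln(1/(2\delta))}{10\gamma^2}.$$
Summing over $i$ proves the bound.

**The term $\log L$.** We may assume $H\ge7$, since otherwise (8) dominates this term. Independently at each site $i$, choose a uniform level $\ell\in\{0,\dots,H\}$ and uniform signs $\xi_0,\dots,\xi_H$. The two data vectors and the query are
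$$o_i+\Big(\sum_{\ell'>\ell}4^{\ell'}\xi_{\ell'}\pm4^\ell\Big)e_1\qquad\text{and}\qquad o_i+\sum_{\ell'=0}^H4^{\ell'}\xi_{\ell'}e_1 .$$
The data at this site depend only on $V_i=(\ell,\xi_{>\ell})$. The vector with sign $\xi_\ell$ is within $4^\ell/3$ of the query. The other is at least $5\cdot4^\ell/3$ away, so only the first is valid.

For fixed $(M,\omega)$, let $f(\xi)=1$ if the answer is the plus vector at site $i$, and $f(\xi)=-1$ otherwise. Define
$$\kappa(M,\omega,V_i)=\mathbb E_{\xi_{\le\ell}}[f(\xi)\xi_\ell].$$
Correctness gives $\mathbb E\kappa\ge1-2\delta$. Since $\kappa\le1$, it follows that $\Pr[\kappa\ge1/2]\ge1-4\delta\ge3/4$.

For any fixed $f$, the variables $\kappa\xi_\ell$, for $\ell=H,\dots,0$, are the martingale differences of $f$. Hence $\sum_\ell\mathbb E_\xi\kappa^2\le1$. If $V_i$ were independent of $(M,\omega)$, we would therefore have $\Pr[\kappa\ge1/2]\le4/(H+1)$. By (5),
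$$I(V_i;M\mid\omega)=I(V_i;M,\omega)\ge\tfrac1{10}\ln\frac{H+1}4 .$$
The $V_i$ are independent, so summing over $i$ gives $b=\Omega(\log L)$. ∎

### C.5 Lower Bound in Theorem 3(a)

Take $\delta=1/16$. Let $M$ be the state after inserting random vectors at $\lfloor n/2\rfloor$ distinct sites, and put $N=\lceil n/2\rceil$.

Fix $(i,\ell)$. Given $M$, $Y=(g_{i,>\ell},\omega)$, and $h$, the test chooses a uniform position $p\le N$ and sets $h_p=h$. It draws the other $h_{p'}$ as independent digits and finishes the stream with $q(h_1),\dots,q(h_N)$. It accepts if the edge leaving $x_i$ points to the $p$-th of these vectors.

If $h$ is independent, then $p$ is independent of the stream, and the acceptance probability is at most $1/N$. If $h$ is a correlated copy of $g_{i,\ell}$, then on a typical instance (7) makes that edge the only valid one. The acceptance probability is then at least $7/8$.

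Lemma 8 bounds every summand of (6) below by $\ln N/(10\gamma^2)$. There are $\lfloor n/2\rfloor(H+1)$ summands, so $b=\Omega(\varepsilon^{-2}L\log n)$. ∎
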